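# The asymptotic error of the Gram–Schmidt detector for multiple quantum hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nussbaum and Szkoła proposed to discriminate between $r$ quantum states by orthonormalizing their eigenvectors in order of decreasing eigenvalue. They showed that this detector attains the multiple quantum Chernoff bound when the supports intersect pairwise trivially. Later attainability proofs used other measurements. We show that the original detector needs no support condition: if ties between states are broken by index, it attains the bound for every finite set of finite-dimensional states. The proof rests on a short one-shot inequality with a best possible constant. Under a regularity condition satisfied by all faithful states, the error is asymptotically at most twice the Bayes error. For almost all tuples of faithful states we find its exact asymptotics. The ratio to the Bayes error then has a limit in $(1,4/\pi]$, and the detector is asymptotically at least as good as the pretty good measurement. With arbitrary eigenbases and tie-breaking, its error can tend to one.

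## 1. Introduction

Suppose that $n$ independent observations come from one of $r$ equally likely distributions on a finite set. Maximum likelihood is then the Bayes rule, and its error exponent is the smallest Chernoff distance between two of the distributions (Salikhov [13]). For density matrices $\rho_1,\dots,\rho_r$ with $r>2$, the Bayes rule has in general no explicit form, so the maximum likelihood principle has to be carried over in another way.

Nussbaum and Szkoła [12] did this as follows. The eigenvectors of all the states are listed by decreasing eigenvalue and orthonormalized in that order. Each resulting basis vector decides for the state from which it came. We call this rule the *Gram–Schmidt detector*. The error bound in [12] contains the inverse of the smallest eigenvalue of a Gram matrix. That eigenvalue was controlled for commuting states, and under Condition (LI), which requires any two supports to intersect only in zero. In these cases the detector attains the multiple quantum Chernoff bound, the smallest of the binary exponents found in [2, 10]. Condition (LI) excludes faithful (full rank) states. For general states the detector was perturbed in a larger space, and one third of the exponent was obtained.

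Subsequent progress came from other measurements. Audenaert and Mosonyi [3] reached one half of the exponent. Li [8] reached all of it by removing a subspace from every eigenspace before orthonormalizing, which makes the Gram matrix well conditioned. Cheng and Liu [5] obtained a dimension-free bound with a sequential measurement, and Lee and Lami [7] found the sharp constant using the pretty good measurement. None of these results concerns the detector of [12].

We ask how that detector itself performs when Condition (LI) fails. There is a real obstacle: a single near dependence among the eigenvectors can spoil almost every later decision. We show, however, that it can spoil only a bounded number of dimensions in each later eigenspace, provided eigenspaces are processed one at a time. In finite dimension, tensor powers have polynomially many eigenspaces. It follows that the detector, with ties broken by the index of the state, always attains the multiple quantum Chernoff bound. This also gives a proof of Li's theorem in a few lines.

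We then go beyond the exponent. Under a condition covering faithful, commuting and (LI) ensembles, the detector asymptotically loses at most a factor $2$ against the Bayes rule, whatever $r$ and the dimension. Suppose further that the closest pair is unique, noncommuting and nonlattice, with Chernoff parameter $s\in(0,1)$. Then the loss tends to
$$\frac{\sin \pi s}{\pi s(1-s)}\le \frac4\pi ,$$
and the pretty good measurement loses strictly more unless $s=1/2$.

Section 2 states the results and relates them to earlier work. Section 3 describes the detector and proves the general bound. Section 4 treats nearly orthogonal eigenspaces, and Section 5 reduces tensor powers to that case. Section 6 contains examples showing sharpness.

## 2. Notation and preliminaries

Let $\Sigma=\{\rho_1,\dots,\rho_r\}$, $r\ge2$, be distinct and equiprobable states on $\mathbb C^d$. A detector is a tuple $E=(E_1,\dots,E_r)$ of positive matrices with sum $\mathbf 1$. Its error is
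$$\mathrm{Err}(E)=\frac1r\sum_i\operatorname{tr}[\rho_i(\mathbf 1-E_i)].$$
For $\Sigma^{\otimes n}=\{\rho_i^{\otimes n}\}$ we write $\mathrm{Err}_n$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. For projections, $\vee$ and $\wedge$ refer to the sum and the intersection of the ranges. By $a_n\sim b_n$ we mean $a_n/b_n\to1$.

With $\rho^0$ denoting the support projection, set
$$Q_{ij}(s)=\operatorname{tr}[\rho_i^{1-s}\rho_j^s],\qquad \xi_{ij}=-\log\min_{0\le s\le1}Q_{ij}(s),\qquad \xi=\min_{i<j}\xi_{ij}.$$
The number $\xi$ is the multiple quantum Chernoff bound. We assume $\xi<\infty$, since otherwise the states are mutually orthogonal. A pair $i<j$ with $\xi_{ij}=\xi$ is called a *closest pair*. The following lower bound is known [10, 11].

**Theorem 1.** *Every sequence of detectors for $\Sigma^{\otimes n}$ satisfies $\mathrm{Err}_n\ge e^{-n\xi-o(n)}$.*

A *level* of $\Sigma$ is a pair $(i,\lambda)$, where $\lambda$ is a positive eigenvalue of $\rho_i$. Let $\Pi_{i,\lambda}$ be its spectral projection and $L$ the number of levels. We compare three detectors:

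- the Gram–Schmidt detector $E^{\rm GS}$, with ties broken by index (Section 3);
- a Bayes detector $E^{\rm B}$, which minimizes the error;
- the pretty good measurement $E_i^{\rm PG}=\bar\rho^{-1/2}\rho_i\bar\rho^{-1/2}$, where $\bar\rho=\sum_i\rho_i$, completed arbitrarily on $\ker\bar\rho$.

With these we associate the kernels
$$\omega_{\rm GS}(\lambda,\mu)=\min(\lambda,\mu),\qquad \omega_{\rm B}(\lambda,\mu)=\frac{\lambda\mu}{\lambda+\mu},\qquad \omega_{\rm PG}(\lambda,\mu)=\frac{2\lambda\mu}{(\sqrt\lambda+\sqrt\mu)^2},$$
and, for $X\in\{{\rm GS},{\rm B},{\rm PG}\}$, the sums
$$K_X=\sum_{i<j}\sum_{\lambda,\mu}\omega_X(\lambda,\mu)\operatorname{tr}[\Pi_{i,\lambda}\Pi_{j,\mu}].$$
We abbreviate $K=K_{\rm GS}$, and a superscript $(n)$ refers to $\Sigma^{\otimes n}$. Each kernel lies between $\frac12\omega_{\rm GS}$ and $2\omega_{\rm GS}$, so $K/2\le K_X\le2K$. Since $\min(\lambda,\mu)\le\lambda^{1-s}\mu^s$, the pair $(i,j)$ contributes at most $e^{-n\xi_{ij}}$ to $K^{(n)}$.

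Our first result imposes no condition on the states.

**Theorem 2.** *For every finite set $\Sigma$ of states on $\mathbb C^d$,*
$$\mathrm{Err}(E^{\rm GS})\le 2LK/r. \tag{2.1}$$
*Consequently $\mathrm{Err}_n(E^{\rm GS})\le r(r-1)(n+1)^{d-1}e^{-n\xi}$, and*
$$\lim_{n\to\infty}-\tfrac1n\log\mathrm{Err}_n(E^{\rm GS})=\xi .$$

The finer results use the following assumption.

**Condition (R).** For each closest pair $(i,j)$, either $\rho_i$ and $\rho_j$ commute, or $Q_{ij}$ has a minimizer $s\in[0,1]$ at which $\rho_i^{1-s}$ and $\rho_j^s$ do not commute.

A pair with a minimizer in $(0,1)$ always meets this requirement. Hence (R) holds for all faithful states, for which $Q_{ij}(0)=Q_{ij}(1)=1>Q_{ij}(1/2)$. It holds trivially for commuting states. It also follows from (LI), because commuting support projections with trivial intersection are orthogonal.

**Theorem 3.** *Under Condition (R),*
$$\mathrm{Err}_n(E^{\rm GS})\le(1+o(1))\,K^{(n)}/r \tag{2.2}$$
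*and*
$$\limsup_{n\to\infty}\frac{\mathrm{Err}_n(E^{\rm GS})}{\mathrm{Err}_n(E^{\rm B})}\le2. \tag{2.3}$$
*If every closest pair commutes, the ratio tends to $1$.*

Call a pair $(i,j)$ *nonlattice* if the numbers $\log(\mu/\lambda)$ with $\Pi_{i,\lambda}\Pi_{j,\mu}\ne0$ do not all lie in one arithmetic progression.

**Theorem 4.** *Assume that Condition (R) holds and that no closest pair commutes.*

(a) *For each of the three detectors, $\mathrm{Err}_n(E^X)\sim K_X^{(n)}/r$.*

(b) *Assume also that each closest pair is nonlattice and has its minimizer $s_{ij}$ in $(0,1)$. Put $\sigma_{ij}^2=Q_{ij}''(s_{ij})/Q_{ij}(s_{ij})$. Then*
$$\mathrm{Err}_n(E^X)\sim\frac{e^{-n\xi}}{r\sqrt{2\pi n}}\sum_{(i,j)\ \mathrm{closest}}\frac{c_X(s_{ij})}{\sigma_{ij}},$$
*where*
$$c_{\rm GS}(s)=\frac1{s(1-s)},\qquad c_{\rm B}(s)=\frac\pi{\sin\pi s},\qquad c_{\rm PG}(s)=\frac{4\pi(1-2s)}{\sin2\pi s},$$
*with $c_{\rm PG}(1/2)=4$. In particular,*
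$$\lim_n\frac{\mathrm{Err}_n(E^{\rm GS})}{\mathrm{Err}_n(E^{\rm B})}\in\Big(1,\frac4\pi\Big],\qquad \lim_n\frac{\mathrm{Err}_n(E^{\rm PG})}{\mathrm{Err}_n(E^{\rm GS})}\in[1,2).$$
*The second limit equals $1$ only if $s_{ij}=1/2$ for every closest pair.*

The assumptions of (b) hold for Lebesgue-almost all tuples of faithful states. Indeed, for almost every pair the spectra are simple, all eigenvector overlaps are nonzero, and $\log(\lambda_1/\lambda_2)/\log(\mu_1/\mu_2)$ is irrational for the two largest eigenvalues of each state.

The last theorem shows that neither the factor $2L$ nor a rule for ties can be dispensed with.

**Theorem 5.** (a) *For all $r,m\ge2$ and $\varepsilon>0$ there are $r$ states with $L=r(m+1)$ and*
$$\mathrm{Err}(E^{\rm GS})\ge1-\frac1m-\varepsilon,\qquad \mathrm{Err}(E^{\rm B})\le\frac1m,\qquad K\le\frac r{2(r-1)m}.$$
*Thus linear growth in $L$ is necessary in (2.1) for every $r$, and no constant smaller than $2$ works for all $r$.*

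(b) *Let $\rho_1=\operatorname{diag}(\frac12,\frac12,0)$ and $\rho_2=\operatorname{diag}(\frac12,0,\frac12)$. For every $n$, the eigenbases and the order of tied eigenvectors can be chosen so that Algorithm 2 of [12] has $\mathrm{Err}_n\ge1-2^{1-n}$.*

Some comments place these results in context.

1. *One-shot bounds.* The sum $K$ comes from the classical distributions attached to a pair of states in [10]. For his modified detector, Li [8] proved $r\,\mathrm{Err}\le(\frac{25}4(r-1)^2T^2+3)K$, where $T$ is the largest number of distinct eigenvalues of a state. The factor in (2.1) is at most $2rT$. The bounds $4K$ of [5] and $4K_{\rm B}$ of [7] are dimension-free and concern measurements that are in general not projective. By Theorem 5 the Gram–Schmidt detector has no such bound. Under (R), however, its asymptotic bound $K\le2K_{\rm B}$ is smaller than both.

2. *The Bayes error.* This serves here only as a benchmark. For nearly orthogonal pure states its expansion goes back to Holevo [6]. For two faithful noncommuting states, its equivalence to the harmonic sum is due to Nuradha, Bhalerao, Hirche, Wilde and Xu [9]. We prove the form we need in order to keep the comparison self-contained.

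3. *Pretty good measurement.* Its error is always at most twice the Bayes error [4], and (2.3) is an asymptotic counterpart for the Gram–Schmidt detector. For pure states $K=2K_{\rm B}=2K_{\rm PG}$. So the constant in (2.3) is attained, and the comparison in Theorem 4(b) does not extend to all lattice cases.

4. *The excluded case.* Section 6 ends with an example in which (R) and (2.2) both fail. We do not know whether (2.3) holds without (R).

## 3. The detection algorithm

It is convenient to allow unnormalized hypotheses. A *weighted family* consists of weights $\lambda_1\ge\dots\ge\lambda_L>0$, labels $i(\ell)\in\{1,\dots,r\}$ and projections $\Pi_\ell$, possibly zero. Projections with the same label are required to be mutually orthogonal. We put
$$\rho_i=\sum_{i(\ell)=i}\lambda_\ell\Pi_\ell,\qquad \mathcal E(E)=\sum_i\operatorname{tr}[\rho_i(\mathbf 1-E_i)],\qquad \mathcal E_X=\mathcal E(E^X),$$
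and $K_X=\sum_{k<\ell}\omega_X(\lambda_k,\lambda_\ell)\operatorname{tr}[\Pi_k\Pi_\ell]$. The levels of $\Sigma$, sorted by decreasing eigenvalue and then by label, form a weighted family with $\mathcal E=r\,\mathrm{Err}$.

**Algorithm 1 (Gram–Schmidt detector).** Set $J_0=0$. For $\ell=1,\dots,L$:

(i) put $J_\ell=J_{\ell-1}\vee\Pi_\ell$ and $F_\ell=J_\ell-J_{\ell-1}$;

(ii) assign the decision $i(\ell)$ to the outcome $F_\ell$.

The remaining outcome $\mathbf 1-J_L$ never occurs and is assigned arbitrarily.

This is Algorithm 2 of [12] when, among the maximal remaining eigenvalues, one with the smallest state index is chosen. With that choice each eigenspace is exhausted before the next is begun, and the basis vectors it produces span the range of $F_\ell$. If no two states share a positive eigenvalue, every version of that algorithm has this form.

Since $\Pi_\ell\le J_\ell=F_1+\dots+F_\ell$,
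$$\mathcal E_{\rm GS}=\sum_{k<\ell,\ i(k)\ne i(\ell)}\lambda_\ell\operatorname{tr}[\Pi_\ell F_k]\le\sum_\ell\lambda_\ell\operatorname{tr}[\Pi_\ell J_{\ell-1}]. \tag{3.1}$$
Because the weights decrease, any numbers $b_k\ge0$ satisfy
$$\sum_\ell\lambda_\ell\sum_{k\le\ell}b_k\le L\sum_k\lambda_kb_k. \tag{3.2}$$

The next lemma takes the place of a lower bound on the Gram matrix.

**Lemma 1.** *For arbitrary projections $\Pi_1,\dots,\Pi_\ell$,*
$$\operatorname{tr}\big[\Pi_\ell\,(\Pi_1\vee\dots\vee\Pi_{\ell-1})\big]\le2\sum_{j<k\le\ell}\operatorname{tr}[\Pi_j\Pi_k].$$

*Proof.* Let $S=\sum_{k<\ell}\Pi_k$. Its support projection is $J=\Pi_1\vee\dots\vee\Pi_{\ell-1}$, so $SJ=S$ and
$$J\le J+S^2=2S+(S-J)^2 .$$
Hence $\operatorname{tr}[\Pi_\ell J]\le2\operatorname{tr}[\Pi_\ell S]+\operatorname{tr}[(S-J)^2]$. Counting dimensions gives $\operatorname{tr}J\le\operatorname{tr}S$. Therefore
$$\operatorname{tr}[(S-J)^2]\le\operatorname{tr}S^2-\operatorname{tr}S=2\sum_{j<k<\ell}\operatorname{tr}[\Pi_j\Pi_k].\qquad\square$$

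*Proof of Theorem 2.* Insert Lemma 1 into (3.1) and apply (3.2) with $b_k=\sum_{j<k}\operatorname{tr}[\Pi_j\Pi_k]$. This gives $\mathcal E_{\rm GS}\le2LK$. For tensor powers, counting types gives $L\le r(n+1)^{d-1}$, and $K^{(n)}\le\binom r2e^{-n\xi}$. The limit follows from Theorem 1. $\square$

We shall also need to know how the errors react to a deletion of small total weight. For a matrix with $L\times L$ blocks, let $\Phi$ set to zero the blocks $(k,\ell)$ with $i(k)=i(\ell)$. Let $\Psi=(\Psi_1|\cdots|\Psi_L)$ satisfy $\Psi_\ell\Psi_\ell^*=\lambda_\ell\Pi_\ell$. Then $\Psi^*\bar\rho^{-1/2}\Psi=(\Psi^*\Psi)^{1/2}$, which yields the standard formula
$$\mathcal E_{\rm PG}=\big\|\Phi\big((\Psi^*\Psi)^{1/2}\big)\big\|_2^2. \tag{3.3}$$
We use the inequality of Araki and Yamagami [1]: for matrices of equal size,
$$\|(Y_1^*Y_1)^{1/2}-(Y_2^*Y_2)^{1/2}\|_2\le\sqrt2\,\|Y_1-Y_2\|_2. \tag{3.4}$$

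**Lemma 2.** *Replace each $\Pi_\ell$ by a projection $\hat\Pi_\ell\le\Pi_\ell$, and let $\delta=\sum_\ell\lambda_\ell\operatorname{tr}[\Pi_\ell-\hat\Pi_\ell]$. Then each of the six numbers $\sqrt{\mathcal E_X}$, $\sqrt{K_X}$ changes by at most $2L\sqrt\delta$.*

*Proof.* Put $m_\ell=\sum_{k\le\ell}\operatorname{tr}[\Pi_k-\hat\Pi_k]$. By (3.2), $\sum_\ell\lambda_\ell m_\ell\le L\delta$. The difference $J_k-\hat J_k$ is a projection of rank at most $m_k$. So for $k<\ell$ the number
$$\operatorname{tr}[\Pi_\ell F_k]-\operatorname{tr}[\hat\Pi_\ell\hat F_k]=\operatorname{tr}[(\Pi_\ell-\hat\Pi_\ell)F_k]+\operatorname{tr}[\hat\Pi_\ell(J_k-\hat J_k)]-\operatorname{tr}[\hat\Pi_\ell(J_{k-1}-\hat J_{k-1})]$$
lies in $[-m_\ell,m_\ell]$. By (3.1), $\mathcal E_{\rm GS}$ changes by at most $L^2\delta$.

Similarly $0\le\operatorname{tr}[\Pi_k\Pi_\ell]-\operatorname{tr}[\hat\Pi_k\hat\Pi_\ell]\le m_\ell$, so $K_X$ changes by at most $2L^2\delta$. The error of any fixed detector changes by at most $\delta$, and hence so does $\mathcal E_{\rm B}$. In these cases use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$.

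Finally, (3.3) and (3.4) with $\Psi_\ell=\sqrt{\lambda_\ell}\,\Pi_\ell$ show that $\sqrt{\mathcal E_{\rm PG}}$ changes by at most $\sqrt{2\delta}$. $\square$

## 4. Nearly orthogonal levels

Throughout this section the weighted family satisfies
$$\|\Pi_k\Pi_\ell\|\le\gamma/L\quad(k\ne\ell),\qquad 0<\gamma\le1/2, \tag{4.1}$$
and the constants in $O(\cdot)$ are absolute.

Choose isometries $U_\ell$ with $U_\ell U_\ell^*=\Pi_\ell$, and put $U=(U_1|\cdots|U_L)$ and $\Gamma=U^*U$. A matrix with $L\times L$ blocks, each of norm at most $\gamma/L$, has norm at most $\gamma$. In particular $\|\Gamma-\mathbf 1\|\le\gamma$.

Let $\Lambda$ be block diagonal with blocks $\lambda_\ell\mathbf 1$, and define $\|Y\|_\Lambda=\|Y\Lambda^{1/2}\|_2$. Then $\|Y'Y\|_\Lambda\le\|Y'\|\,\|Y\|_\Lambda$, and setting blocks to zero does not increase this norm. The strictly upper block triangular part $G$ of $\Gamma$ satisfies $\|G\|_\Lambda^2=K$ and $\Phi(G)=G$.

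**Lemma 3.** *Under (4.1),*
$$\mathcal E_{\rm GS}=(1+O(\gamma))K,\qquad \mathcal E_{\rm PG}=(1+O(\gamma))K_{\rm PG},\qquad \mathcal E_{\rm B}\le(1+O(\gamma))K_{\rm B}.$$

*Proof. The Gram–Schmidt detector.* Orthonormalization gives $U=W(\mathbf 1+N)$. Here $W=(W_1|\cdots|W_L)$ is an isometry with $W_\ell W_\ell^*=F_\ell$, and $\mathbf 1+N$ is block upper triangular with positive definite diagonal blocks. Write $N=N'+N''$ for the strictly upper and the diagonal part.

The nonzero eigenvalues of $\sum_{k<\ell}\Pi_k$ are those of a principal submatrix of $\Gamma$, so they are at least $1/2$. Hence $J_{\ell-1}\le2\sum_{k<\ell}\Pi_k$. The matrices $\Theta_\ell=U_\ell^*J_{\ell-1}U_\ell$ therefore satisfy
$$\|\Theta_\ell\|\le2\gamma^2/L,\qquad \sum_\ell\lambda_\ell\operatorname{tr}\Theta_\ell\le2K.$$
The $\ell$th block column of $N'$ has Gram matrix $\Theta_\ell$, and $N''_{\ell\ell}=(\mathbf 1-\Theta_\ell)^{1/2}-\mathbf 1$. It follows that
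$$\|N'\|^2\le2\gamma^2,\qquad \|N''\|\le2\gamma^2,\qquad \|N'\|_\Lambda^2\le2K,\qquad \|N''\|_\Lambda^2\le4\gamma^2K.$$
Taking strictly upper parts in $\Gamma=\mathbf 1+N+N^*+N^*N$ gives $\|G-N'\|_\Lambda\le\|N\|\,\|N\|_\Lambda$. Consequently
$$\|N-G\|_\Lambda=O(\gamma)\sqrt K. \tag{4.2}$$
Since $\mathcal E_{\rm GS}=\|\Phi(N)\|_\Lambda^2$, the first assertion follows.

*The Bayes detector.* For $p\in\{1,\frac12\}$ and $k<\ell$, put $\theta_{k\ell}=\lambda_\ell^p/(\lambda_k^p+\lambda_\ell^p)$. Define an anti-Hermitian matrix $A$ with zero diagonal blocks by
$$A_{k\ell}=-\theta_{k\ell}\Gamma_{k\ell},\qquad A_{\ell k}=\theta_{k\ell}\Gamma_{\ell k}.$$
Then $\|A\|\le\gamma$. Also $\|A\|_\Lambda^2\le K$, because $(\lambda_k+\lambda_\ell)\theta_{k\ell}^2\le\lambda_\ell$. Moreover,
$$\|A+G\|_\Lambda^2=\sum_{k<\ell}\big(\lambda_\ell(1-\theta_{k\ell})^2+\lambda_k\theta_{k\ell}^2\big)\|\Gamma_{k\ell}\|_2^2 ,$$
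which equals $K_{\rm B}$ for $p=1$ and $K_{\rm PG}$ for $p=\frac12$.

The spectral theorem gives $\|e^A-\mathbf 1\|\le\gamma$ and $\|e^A-\mathbf 1-A\|_\Lambda\le\gamma\|A\|_\Lambda$. We have
$$e^A(\mathbf 1+N)-(\mathbf 1+A+G)=(e^A-\mathbf 1-A)+(e^A-\mathbf 1)N+(N-G),$$
so by (4.2)
$$\|e^A(\mathbf 1+N)-(\mathbf 1+A+G)\|_\Lambda=O(\gamma)\sqrt K. \tag{4.3}$$
The block columns of the isometry $We^{-A}$ define a projective detector with error $\|\Phi(e^A(\mathbf 1+N))\|_\Lambda^2$. For $p=1$ this is $(1+O(\gamma))K_{\rm B}$.

*The pretty good measurement.* Take $p=\frac12$ and $Y=(\mathbf 1+A+G)\Lambda^{1/2}$. For $k\ne\ell$,
$$Y_{k\ell}=\frac{\sqrt{\lambda_k\lambda_\ell}}{\sqrt{\lambda_k}+\sqrt{\lambda_\ell}}\,\Gamma_{k\ell}.$$
Thus $Y$ is Hermitian and $\|\Lambda^{-1/4}Y\Lambda^{-1/4}-\mathbf 1\|\le\gamma$, so $Y$ is positive. The matrices $\Psi=U\Lambda^{1/2}$ and $e^A(\mathbf 1+N)\Lambda^{1/2}$ have the same Gram matrix. By (3.4) and (4.3),
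$$\|(\Psi^*\Psi)^{1/2}-Y\|_2=O(\gamma)\sqrt K.$$
Now use (3.3) and $\|\Phi(Y)\|_2^2=K_{\rm PG}$. $\square$

Commuting states produce exact dependences, which (4.1) excludes. The next lemma shows that, up to a relative error $O(\gamma)$, their full weight is added to the Bayes error.

**Lemma 4.** *Assume (4.1). Let $D_\ell\le J_{\ell-1}$ be projections orthogonal to $\Pi_\ell$ such that the $\Pi_\ell+D_\ell$ again form a weighted family. Put $\Delta=\sum_\ell\lambda_\ell\operatorname{tr}D_\ell$. Then every detector for the enlarged family has error*
$$\hat{\mathcal E}\ge(1-O(\gamma))(\Delta+K_{\rm B}),$$
*where $K_{\rm B}$ refers to the family $(\Pi_\ell)$.*

*Proof.* By Naimark's theorem we may assume that the $E_j$ are mutually orthogonal projections on a larger space. Let $Z$ have block columns $(\mathbf 1-E_{i(\ell)})U_\ell$. Then
$$\hat{\mathcal E}=\|Z\|_\Lambda^2+\Delta-\beta,\qquad \beta=\sum_\ell\lambda_\ell\operatorname{tr}[D_\ell E_{i(\ell)}]\le\Delta. \tag{4.4}$$

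*Bounding $Z$.* Let $H$ have blocks $H_{k\ell}=\omega_{\rm B}(\lambda_k,\lambda_\ell)\Gamma_{k\ell}$ for $k\ne\ell$, and zero diagonal blocks. Directly from the definition,
$$\operatorname{tr}[H\Gamma]=2K_{\rm B},\qquad \|H\Lambda^{-1/2}\|_2^2=K_{\rm B},\qquad \|H\Lambda^{-1}\|\le\gamma,\qquad \|\Lambda^{-1/2}H\Lambda^{-1/2}\|\le\gamma.$$
Block columns of $U-Z$ with different labels are orthogonal, and $H=\Phi(H)$. Hence $\operatorname{tr}[H(U-Z)^*(U-Z)]=0$, which gives
$$2\operatorname{Re}\operatorname{tr}[HU^*Z]=2K_{\rm B}+\operatorname{tr}[HZ^*Z]\ge2K_{\rm B}-\gamma\|Z\|_\Lambda^2.$$
Put $Z_0=UH\Lambda^{-1}$. Then $\|Z_0\|=O(\gamma)$ and $\|Z_0\|_\Lambda^2\le(1+\gamma)K_{\rm B}$. Expanding the square,
$$\|Z-Z_0\|_\Lambda^2\le(1+\gamma)\|Z\|_\Lambda^2-(1-\gamma)K_{\rm B}. \tag{4.5}$$

*Bounding $\beta$.* An isometry onto the range of $D_\ell$ can be written as $UC_\ell$, where $C_\ell$ is supported on the block rows $k<\ell$. Projections $D_\ell$ with the same label $j$ are orthogonal. So the sum of $C_\ell C_\ell^*$ over $\ell\le m$ with $i(\ell)=j$ has norm at most $\|\Gamma^{-1}\|$, and it is supported on the first $m$ blocks. Multiplying by $\lambda_m-\lambda_{m+1}$, with $\lambda_{L+1}=0$, and summing over $m$ gives
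$$\sum_{i(\ell)=j}\lambda_\ell C_\ell C_\ell^*\le(1-\gamma)^{-1}\Lambda. \tag{4.6}$$

Let $\pi_j$ project onto the blocks with label $j$, and take $j=i(\ell)$. The range of $D_\ell$ is orthogonal to every $\Pi_k$ with label $j$, so $\pi_j\Gamma C_\ell=0$. Hence $\pi_jC_\ell=\pi_j(\mathbf 1-\Gamma)C_\ell$ has norm $O(\gamma)$. Since $E_jU=E_jZ+E_jU\pi_j$,
$$E_jUC_\ell=E_j(Z-Z_0)C_\ell+E_j(Z_0+U\pi_j)C_\ell.$$
The last term has norm $O(\gamma)$ and rank at most $\operatorname{tr}D_\ell$. Now $\beta=\sum_\ell\lambda_\ell\|E_{i(\ell)}UC_\ell\|_2^2$. By the triangle inequality, (4.6) and $\sum_jE_j=\mathbf 1$,
$$\sqrt\beta\le(1-\gamma)^{-1/2}\|Z-Z_0\|_\Lambda+O(\gamma)\sqrt\Delta.$$
Squaring and using (4.5), we obtain
$$\beta\le\|Z\|_\Lambda^2-K_{\rm B}+O(\gamma)\big(\|Z\|_\Lambda^2+K_{\rm B}+\Delta\big).$$
Insert this into (4.4) and use $\|Z\|_\Lambda^2\le\hat{\mathcal E}$. $\square$

## 5. Sharp asymptotics under Condition (R)

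Let $(\lambda_\ell,i(\ell),\Pi_\ell)$ now be the levels of $\Sigma^{\otimes n}$. Call a nonnegative sequence *negligible* if it is $O(e^{-n\xi'})$ for some $\xi'>\xi$. Multiplication by a power of $L$ preserves negligibility. By Theorem 1 and (2.1), all the quantities $\mathcal E_X$ and $K_X^{(n)}$ are at least $e^{-n\xi-o(n)}$. By Lemma 2, a deletion of negligible weight therefore changes each of them by a factor $1+o(1)$.

Write $K^{(n)}=K^{\rm c}+K^{\rm nc}$ for the contributions of the commuting and the noncommuting pairs of states. The next lemma uses a variant of Li's subspace removal [8]. Here the removal occurs only in the analysis, and its cost is estimated by fourth moments. A superscript $\circ$ refers to the family $(\Pi_\ell^\circ)$.

**Lemma 5.** *Under Condition (R) there is $a>0$ such that, for every $n$ and $\ell$, there are mutually orthogonal projections $\Pi_\ell^\circ,D_\ell\le\Pi_\ell$ with the following properties:*

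(i) *$\|\Pi_k^\circ\Pi_\ell^\circ\|\le e^{-na}$ for $k\ne\ell$, and $D_\ell\le J_{\ell-1}^\circ$;*

(ii) *$\sum_\ell\lambda_\ell\operatorname{tr}[\Pi_\ell-\Pi_\ell^\circ-D_\ell]\le L^4e^{-n(\xi+a)}$;*

(iii) *$\Delta:=\sum_\ell\lambda_\ell\operatorname{tr}D_\ell\le K^{\rm c}$ and $K^\circ\le K^{\rm nc}$.*

*Proof.* For each noncommuting pair $(i,j)$ choose a minimizer $s$ of $Q_{ij}$, taking the one in (R) if the pair is closest. Put $V=\rho_i^{(1-s)/4}\rho_j^{s/4}$. Expanding the commutator shows that
$$\|V\|_4^4=Q_{ij}(s)-\tfrac12\big\|[\rho_i^{(1-s)/2},\rho_j^{s/2}]\big\|_2^2<e^{-\xi}.$$
Choose $a>0$ so that these finitely many numbers are at most $e^{-\xi-5a}$. For levels $k$ and $\ell$ with labels $i$ and $j$,
$$\min(\lambda_k,\lambda_\ell)\|\Pi_k\Pi_\ell\|_4^4\le\lambda_k^{1-s}\lambda_\ell^s\|\Pi_k\Pi_\ell\|_4^4=\|\Pi_kV^{\otimes n}\Pi_\ell\|_4^4\le e^{-n(\xi+5a)}. \tag{5.1}$$

*Commuting pairs.* Let $I_\ell$ be the set of $k<\ell$ for which $\rho_{i(k)}$ and $\rho_{i(\ell)}$ commute. For such $k$, the product $\Pi_k\Pi_\ell$ is a projection. Put
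$$D_\ell'=\bigvee_{k\in I_\ell}\Pi_k\Pi_\ell,\qquad \Pi_\ell'=\Pi_\ell-D_\ell'.$$
Then $\sum_\ell\lambda_\ell\operatorname{tr}D_\ell'\le K^{\rm c}$, and $\Pi_k\Pi_\ell'=0$ for $k\in I_\ell$. Since $D_\ell'\le J_{\ell-1}$, induction gives $J_\ell=\Pi_1'\vee\dots\vee\Pi_\ell'$.

*Noncommuting pairs.* Let $R_\ell\le\Pi_\ell'$ be the spectral projection of
$$T_\ell=\sum_{k<\ell}\Pi_\ell'\Pi_k\Pi_\ell'$$
for eigenvalues above $e^{-2na}$. Define
$$\Pi_\ell^\circ=\Pi_\ell'-R_\ell,\qquad D_\ell=D_\ell'\wedge J_{\ell-1}^\circ.$$
For $k<\ell$ we have $\Pi_\ell^\circ\Pi_k\Pi_\ell^\circ\le e^{-2na}\mathbf 1$, which proves (i). Property (iii) follows from the preceding paragraph.

By the Cauchy–Schwarz inequality,
$$\operatorname{tr}R_\ell\le e^{4na}\|T_\ell\|_2^2\le Le^{4na}\sum_{k<\ell,\ k\notin I_\ell}\|\Pi_k\Pi_\ell\|_4^4.$$
So (5.1) gives $\sum_\ell\lambda_\ell\operatorname{tr}R_\ell\le L^3e^{-n(\xi+a)}$. Furthermore,
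$$\operatorname{tr}[D_\ell'-D_\ell]\le\operatorname{tr}[J_{\ell-1}-J_{\ell-1}^\circ]\le\sum_{k<\ell}\operatorname{tr}R_k.$$
Hence $\operatorname{tr}[\Pi_\ell-\Pi_\ell^\circ-D_\ell]\le\sum_{k\le\ell}\operatorname{tr}R_k$, and (3.2) proves (ii). $\square$

*Proof of Theorem 3.* By Lemma 5(ii) we may compute the errors for the family $(\Pi_\ell^\circ+D_\ell)$. It has the same Gram–Schmidt detector as $(\Pi_\ell^\circ)$, because $D_\ell\le J^\circ_{\ell-1}$. For large $n$ the family $(\Pi_\ell^\circ)$ satisfies (4.1) with $\gamma=Le^{-na}\to0$. Lemmas 3 and 4 give
$$\mathcal E_{\rm GS}\le(1+o(1))(\Delta+K^\circ),\qquad \mathcal E_{\rm B}\ge(1-o(1))(\Delta+K_{\rm B}^\circ).$$
Now (2.2) follows from $\Delta+K^\circ\le K^{(n)}$, and (2.3) from $K^\circ\le2K_{\rm B}^\circ$. If every closest pair commutes, then $K^\circ\le K^{\rm nc}$ is negligible, so the ratio tends to $1$. $\square$

*Proof of Theorem 4.* (a) Here $\Delta\le K^{\rm c}$ is negligible, so we may pass to the family $(\Pi_\ell^\circ)$. Apply Lemma 3, and Lemma 4 with all $D_\ell=0$.

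(b) Pairs that are not closest contribute negligibly to $K_X^{(n)}$. Fix a closest pair, and write $s=s_{ij}$ and $\sigma=\sigma_{ij}$. Give each pair $(\lambda,\mu)$ of positive eigenvalues of $\rho_i$ and $\rho_j$ the probability
$$e^{\xi}\lambda^{1-s}\mu^s\operatorname{tr}[\Pi_{i,\lambda}\Pi_{j,\mu}].$$
The random variable $\log(\mu/\lambda)$ is nonlattice. It has mean zero, since $Q_{ij}'(s)=0$, and variance $\sigma^2>0$. Let $\zeta_n$ be a sum of $n$ independent copies. The kernels are homogeneous of degree one, so the pair contributes
$$e^{-n\xi}\,\mathbb E\,g_X(\zeta_n),\qquad g_X(x)=e^{-sx}\omega_X(1,e^x),$$
to $K_X^{(n)}$.

Stone's local limit theorem [14] states that for each $h>0$, uniformly in $x$,
$$\sigma\sqrt{2\pi n}\,\Pr(x\le\zeta_n<x+h)=he^{-x^2/(2n\sigma^2)}+o(1).$$
The function $g_X$ is continuous and decays exponentially at both ends. We approximate it by step functions on compact sets, and control the tails by the uniform bound for $h=1$. This gives $\sigma\sqrt{2\pi n}\,\mathbb Eg_X(\zeta_n)\to\int g_X$. For ${\rm GS}$, ${\rm B}$ and ${\rm PG}$ the integrals are, respectively,
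$$\frac1s+\frac1{1-s},\qquad \int_0^\infty\frac{y^{-s}}{1+y}\,dy,\qquad 4\int_0^\infty\frac{y^{1-2s}}{(1+y)^2}\,dy.$$
By the beta integral these equal $c_X(s)$.

With $t=1-2s$, Euler's product formulas give
$$\frac{c_{\rm GS}}{c_{\rm B}}=\frac{4\cos(\pi t/2)}{\pi(1-t^2)}=\frac4\pi\prod_{k\ge2}\Big(1-\frac{t^2}{(2k-1)^2}\Big),\qquad \frac{c_{\rm PG}}{c_{\rm GS}}=\prod_{k\ge2}\Big(1-\frac{t^2}{k^2}\Big)^{-1}.$$
As $|t|$ goes from $0$ to $1$, the first ratio decreases strictly from $4/\pi$ to $1$, and the second increases strictly from $1$ to $2$. The limits in the theorem are averages of these ratios with positive weights. $\square$

## 6. Sharpness

We now show how one linear relation can cause a long chain of wrong decisions. Let $x_1,\dots,x_r$ be unit vectors forming a regular simplex, so that $\sum_ix_i=0$ and $\langle x_i|x_j\rangle=-1/(r-1)$ for $i\ne j$. Let $\mathcal S_i=\mathbb Cx_i\oplus\mathcal S_i'$ have dimension $m$, where the $\mathcal S_i'$ are orthogonal to one another and to all the $x_j$.

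**Lemma 6.** *For each $\varepsilon>0$ there are vectors $v_1,\dots,v_{rm}$ such that:*

(i) *those with $t\equiv i\pmod r$ form an orthonormal basis of $\mathcal S_i$;*

(ii) *$v_1,\dots,v_{rm-1}$ are linearly independent, and their Gram–Schmidt vectors $e_t$ satisfy $|\langle e_{t-1}|v_t\rangle|^2\ge1-\varepsilon$ for $r<t\le rm$.*

*Proof.* Fix vectors $\bar v_t$ as in (i), with $\bar v_i=x_i$ for $i\le r$. For small $\tau>0$, rotate each basis slightly so that
$$x_i=\sum_{t\equiv i}c_tv_t,\qquad c_t=\tau^t\quad(t>r),$$
with $v_t\to\bar v_t$ as $\tau\to0$. The $v_t$ span a space of dimension $rm-1$, and their only linear relation is $\sum_tc_tv_t=0$. This proves the independence.

For $r\le t<rm$, the span of $v_1,\dots,v_t$ contains $c_{t+1}^{-1}\sum_{u>t}c_uv_u$, which tends to $\bar v_{t+1}$. The span therefore contains $t$ vectors converging to the independent vectors
$$x_1,\dots,x_{r-1},\bar v_{r+1},\dots,\bar v_{t+1},$$
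and its projection converges to the projection onto their span. For $t=r-1$ the limit is the span of $x_1,\dots,x_{r-1}$. Taking differences gives $|e_t\rangle\langle e_t|\to|\bar v_{t+1}\rangle\langle\bar v_{t+1}|$ for $r\le t<rm$. $\square$

*Proof of Theorem 5.* (a) Give $v_t$ the label $t\bmod r$ and the eigenvalue $(1-t\kappa)/m$, with $\kappa>0$ small. Complete each state to trace one on a new direction of its own. Then $L=r(m+1)$, and the detector processes $v_1,v_2,\dots$ in order.

Each $v_t$ with $t>r$ yields the outcome $e_{t-1}$, which has the wrong label, with probability arbitrarily close to one. For small $\kappa$ this gives the first inequality. Deciding $i$ on $\mathcal S_i'$ and on the new direction of $\rho_i$ gives an error of at most $1/m$. Finally,
$$K\le\frac1m\sum_{i<j}|\langle x_i|x_j\rangle|^2=\frac r{2(r-1)m}.$$
As $\varepsilon\to0$, the resulting lower bound on $r\,\mathrm{Err}(E^{\rm GS})/(LK)$ tends to $\frac{2(r-1)}r\cdot\frac{m-1}{m+1}$. Let $m\to\infty$, and then $r\to\infty$.

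(b) The supports of $\rho_1^{\otimes n}$ and $\rho_2^{\otimes n}$ have the form $\mathcal S_1,\mathcal S_2$, with $m=2^n$ and $x_1=-x_2=|1\rangle^{\otimes n}$. All positive eigenvalues equal $2^{-n}$. Hence the bases and the order in Lemma 6 are admissible in Algorithm 2 of [12]. With $\varepsilon=2^{-n}$, the error is at least $(1-2^{-n})^2\ge1-2^{1-n}$. $\square$

**Example.** Inequality (2.2) can fail without Condition (R). On $\mathbb C^3$ take $x=(|1\rangle+|2\rangle)/\sqrt2$ and
$$\rho_1=\tfrac34|1\rangle\langle1|+\tfrac14|2\rangle\langle2|,\qquad \rho_2=\tfrac13|x\rangle\langle x|+\tfrac23|3\rangle\langle3|.$$
The only level of $\rho_2^{\otimes n}$ that is not orthogonal to the support of $\rho_1^{\otimes n}$ is spanned by $x^{\otimes n}$. Its eigenvalue is $3^{-n}$, so $K^{(n)}\le3^{-n}$. The levels of $\rho_1^{\otimes n}$ have eigenvalues $(3/4)^n3^{-k}$, and $x^{\otimes n}$ has weight $2^{-n}\binom nk$ on the $k$th of them.

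The levels processed before $x^{\otimes n}$ are those with $k<k_0=\lceil n\log_3(9/4)\rceil$, and $k_0>0.73n$. They carry weight $1-o(1)$ of $x^{\otimes n}$, so the error under $\rho_2^{\otimes n}$ is $(1-o(1))3^{-n}$.

The normalized residual of $x^{\otimes n}$ decides for $\rho_2$. From $k_0$ on, successive binomial coefficients have ratio below $1/2$. At least half of the residual's weight therefore lies on level $k_0$, whose eigenvalue is at least $3^{-n-1}$. So the error under $\rho_1^{\otimes n}$ is at least $3^{-n}/6$, and
$$\liminf_{n\to\infty}\frac{r\,\mathrm{Err}_n(E^{\rm GS})}{K^{(n)}}\ge\frac76.$$
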